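# Nonsmoothness Averages Out: Fast Convergence of BFGS on Empirical Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the BFGS quasi-Newton method, its subgradient version subBFGS, and their limited-memory variants converge rapidly on nonsmooth empirical risks, although BFGS can fail on convex piecewise linear functions in the worst case. The algorithms are not modified, and we assume nothing about their matrices or their choice of subgradients. For $L_2$-regularized hinge losses on $n$ independent examples whose margins have bounded density, they come within $n^{-2}\,\mathrm{polylog}\,n$ of the minimal value in $O(\log n)$ iterations, in any dimension. This covers binary, multiclass, multilabel, and structured losses, and yields a duality-based stopping criterion. For an arbitrary convex Lipschitz loss with a smooth expected risk in fixed dimension $d$, subBFGS with exact line search reaches this accuracy in $(2d+o(1))\log_2\log_2 n$ iterations. No deterministic line search method improves on this order in $n$. The proofs rest on two tools: an identity that bounds the condition number of every BFGS matrix polynomially, and a dimension-free bound on the number of hinges near a point.

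**Keywords:** BFGS, Subgradient, Risk Minimization, Hinge Loss, Exact Line Search, Smoothed Analysis, Duality Gap

## 1. Introduction

The BFGS method minimizes a function $J:\mathbb R^d\to\mathbb R$ with the help of a positive definite estimate $B_t$ of its inverse Hessian (Nocedal and Wright, 1999). Yu et al. (2010) carried it over to nonsmooth convex $J$ under the name subBFGS. The method starts from $w_0$, $B_0=I$, and a subgradient $g_0\in\partial J(w_0)$. Iteration $t$ selects some $\bar g_t\in\partial J(w_t)$ and sets

$$p_t=-B_t\bar g_t,\qquad s_t=\eta_tp_t,\qquad w_{t+1}=w_t+s_t. \tag{1}$$

The step size $\eta_t>0$ either minimizes $J$ along the line, or obeys the subgradient Wolfe conditions

$$J(w_{t+1})\le J(w_t)+c_1\eta_tJ'(w_t;p_t),\qquad J'(w_{t+1};p_t)\ge c_2J'(w_t;p_t). \tag{2}$$

Here $0<c_1<c_2<1$ and $J'(w;p)=\max_{g\in\partial J(w)}g^\top p$. The method then selects $g_{t+1}\in\partial J(w_{t+1})$, puts $y_t=g_{t+1}-g_t$ and $\sigma_t=s_t^\top y_t$, and updates

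$$B_{t+1}=V_t^\top B_tV_t+\frac{s_ts_t^\top}{\sigma_t},\qquad V_t=I-\frac{y_ts_t^\top}{\sigma_t}. \tag{3}$$

The limited-memory variant subLBFGS obtains $B_t$ by applying the last $m$ updates to $I$ or to $(\sigma_{t-1}/\|y_{t-1}\|^2)I$.

We call any sequence generated in this way a *run*, and allow all selections of subgradients. This includes the direction-finding routine of Yu et al. with any tolerance. It also includes ordinary (L)BFGS, where $\bar g_t=g_t$.

Yu et al. found these methods competitive with specialized solvers for hinge losses. Their convergence theorem, however, assumes that the spectrum of $B_t$ stays bounded above and away from zero, and that $\sum_t\eta_t=\infty$. It gives no rate. Convexity alone cannot explain the success of BFGS: Xie (2026) exhibits a maximum of four affine functions in the plane on which it converges to a non-optimal point.

Yu et al. (Section 9) offered a hypothesis instead. A sum of many hinges should look smooth at coarse resolution, so the method should be fast until it begins to resolve individual hinges. They also asked for a stopping criterion based on duality, and for a treatment of exponentially large label sets.

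The aim of this paper is to prove this hypothesis and determine its scale. Let $\hat w$ minimize $J$, and call $\Delta(w)=J(w)-J(\hat w)$ the *gap* at $w$. We show that on $n$ random examples the fast phase lasts until the gap is about $n^{-2}$. This is far below the statistical error, which is typically of order $1/n$ or larger. Getting there takes $O(\log n)$ iterations in any dimension (Theorem 5), and $O(\log\log n)$ iterations with exact line search in fixed dimension (Theorem 7).

Section 2 explains the scale $n^{-2}$ and the obstacles to a proof. Section 3 analyzes sub(L)BFGS on a deterministic class of nearly smooth objectives. We apply this analysis to hinge losses in Section 4, and to general convex losses in Section 5. Section 6 discusses related work, and Section 7 the limits of our results. The longer proofs are in the appendices.

## 2. Motivation

This section is informal and is not used in the proofs.

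### 2.1 A Toy Example

Let $J(w)=\frac1n\sum_i|w-\xi_i|$ with $\xi_i$ uniform on $[-1,1]$. Its subgradient is a staircase with steps of height $2/n$. Over an interval of length $h$ the staircase rises by $h$, with fluctuations of order $\sqrt{h/n}$. A secant therefore measures the curvature of the expected risk accurately when $h\gg1/n$. A distance of $1/n$ from the minimizer corresponds to a gap of $n^{-2}$.

Moreover, a secant step from distance $h$ should land at distance $\sqrt{h/n}$. This recursion reaches the scale $1/n$ in $\log\log n$ steps, as in interpolation search (Yao and Yao, 1976).

### 2.2 Obstacles to a Proof

The first obstacle is that BFGS chooses its own secants. If $p_t$ is almost orthogonal to the subgradient, a single hinge can stop the line search after a tiny step, even far from the optimum. The ratio $\|y_t\|^2/\sigma_t$ can then be arbitrarily large, which corrupts the matrix. Classical theory gives good angles on a fraction of the iterations (Byrd and Nocedal, 1989). We need a usable angle on all of them.

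The second obstacle is dimension. Counting arguments over $\mathbb R^d$ say nothing when $d>n$, a common situation for support vector machines. Nor can we treat $w_t$ as a fixed point, since it depends on all examples.

## 3. SubBFGS on Nearly Smooth Objectives

We first state the deterministic property that averaging will supply. We then control the spectrum of $B_t$ and derive a convergence rate. In Sections 3–4 and Appendices A–B, $c$ and $C$ denote positive constants that depend only on $c_1$ and $c_2$. Their values may change between occurrences.

### 3.1 Generalizing Smoothness

Let $J$ be convex with a minimizer $\hat w$, and let $S=\{w:J(w)\le J(w_0)\}$. Fix $0<\mu\le1\le L$, $0<\theta\le\frac14$, and $\epsilon>0$, and put

$$\kappa=L/\mu,\qquad r(w)=\sqrt{\mu\max\{\Delta(w),\epsilon\}}.$$

**Definition 1.** *$J$ is* nearly smooth *with parameters $(\mu,L,\theta,\epsilon)$ if for all $w\in S$ and $g\in\partial J(w)$,*

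$$J(w+v)\le J(w)+g^\top v+\tfrac L2\|v\|^2+\theta\, r(w)\|v\|\quad\text{for all }v, \tag{4}$$

$$J(w+v)\ge J(w)+g^\top v+\tfrac\mu2\|v\|^2-\theta\, r(w)\|v\|\quad\text{if }w+v\in S. \tag{5}$$

Such a function may have hinges anywhere. Their size must be small compared with the subgradient as long as the gap exceeds $\epsilon$.

### 3.2 Spectrum of the Inverse Hessian Estimate

Bounding $B_t^{-1}$ is standard, because each update adds at most $y_ty_t^\top/\sigma_t$ to it. A direct estimate of $B_t$ from (3), on the other hand, loses a factor $\|V_t\|^2$ per iteration. We avoid this exponential loss by measuring $B_t$ modulo the current subgradient. Define

$$\|x\|_B^2=x^\top Bx,\qquad \|x\|_{B,u}=\min_{\alpha\in\mathbb R}\|x-\alpha u\|_B.$$

**Lemma 2.** *Let $B\succ0$, $\bar g\ne0$, and $s=-\eta B\bar g$ with $\eta>0$. Let $\sigma=s^\top y>0$ and $\delta=-\bar g^\top s$, and let $V$ and $B_+$ be given by (3). For every $x$, with $\alpha=-s^\top x/\delta$,*

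$$\|x\|_{B_+}^2=\|Vx\|_{B,\bar g}^2+\frac{(s^\top x)^2}{\sigma}, \tag{6}$$

$$\|x-\alpha(\bar g+y)\|_{B_+}^2=\|x\|_{B,\bar g}^2+\frac{\sigma\,(s^\top x)^2}{\delta^2}. \tag{7}$$

**Proof.** Since $s^\top Vx=0$, we have $\bar g^\top BVx=0$. Hence $\|Vx\|_B=\|Vx\|_{B,\bar g}$, and (6) follows from (3). The vector $x'=x-\alpha(\bar g+y)$ satisfies $s^\top x'=-\alpha\sigma$, so $Vx'=x'+\alpha y=x-\alpha\bar g$. Applying (6) to $x'$ gives (7). ∎

When $J$ is differentiable, $\bar g+y$ is the next gradient. Identity (7) then says that the squared seminorm grows only additively along a run. Identity (6) recovers the whole matrix from the seminorm, paying the factor $\|V\|^2$ just once.

### 3.3 Convergence of Sub(L)BFGS

We call iteration $t$ *well defined* if every choice of $\bar g_t$ gives a descent direction, the line search has a solution, and every choice of $g_{t+1}$ gives $0<\|y_t\|^2\le4L\sigma_t$. The original subBFGS has a safeguard that alters $s_t$ when $\sigma_t/\|y_t\|^2$ falls below a threshold. A well-defined iteration does not trigger it if the threshold is at most $1/(4L)$.

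**Theorem 3.** *Let $J$ be nearly smooth with parameters $(\mu,L,\theta,\epsilon)$, and follow any run up to its first iterate with gap at most $\epsilon$.*

1. *For subBFGS, let $T\ge1$ be an integer and $\theta\le c/(\kappa T)^2$. Then iterations $t<T$ are well defined, and for $t\le T$,*
$$\|B_t^{-1}\|\le4L(t+1),\qquad\|B_t\|\le\frac{C\kappa^3}{L}(t+1),\qquad\Delta(w_t)\le e^{-ct/\kappa^3}\Delta(w_0).$$
2. *For subLBFGS, let $\theta\le(C\kappa)^{-m-3}$. Then all iterations are well defined, and*
$$\Delta(w_t)\le\exp\!\big(-t\,(C\kappa)^{-m-3}\big)\,\Delta(w_0).$$

The proof is in Appendix A. On smooth strongly convex functions $\theta$ and $\epsilon$ can be taken arbitrarily small. There the theorem shows that every BFGS matrix has condition number at most $C\kappa^3(t+1)^2$, under any Wolfe line search.

## 4. SubBFGS for $L_2$-Regularized Hinge Losses

Binary, multiclass, multilabel, and structured hinge losses all lead to objectives of the form

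$$J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{z\in\mathcal Z}\big(b_{iz}+a_{iz}^\top w\big),\qquad\|a_{iz}\|\le1, \tag{8}$$

with a finite label set $\mathcal Z$. We take $n,|\mathcal Z|\ge2$ and $0<\lambda\le1$. The $i$th example is the family $(a_{iz},b_{iz})_{z\in\mathcal Z}$. Its *margin* $\gamma_i(w)$ is the difference between the largest and the second largest of the scores $b_{iz}+a_{iz}^\top w$.

**Assumption M.** The examples are independent, and for some $\rho\ge1$ we have $\Pr[\gamma_i(w)\le\gamma]\le\rho\gamma$ for all $i$, $w$, and $\gamma>0$.

The examples need not be identically distributed. The assumption holds for *every* dataset after an independent random perturbation of size $\tau\le1$, as follows.

* **Binary loss.** Multiply each feature vector by a factor $R$ uniform on $[1-\tau,1]$. The margin is $|1-Rq|$ for a number $q$ that does not depend on $R$. For $\gamma\le\frac12$, a margin at most $\gamma$ forces $q\ge\frac12$ and confines $R$ to an interval of length $4\gamma$. Thus $\rho=4/\tau$ works.
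* **Multiclass and multilabel losses.** Add uniform noise on $[0,\tau]$ to each $b_{iz}$. A given $z$ leads by at most $\gamma$ with probability at most $\gamma/\tau$, so $\rho=|\mathcal Z|/\tau$ works.
* **Structured losses with $\mathcal Z\subseteq\{0,1\}^K$.** Add $\sum_jz_jU_{ij}$ to $b_{iz}$, with $U_{ij}$ uniform on $[0,\tau]$. If $\gamma_i(w)\le\gamma$, then for some $j$ the best scores with $z_j=1$ and with $z_j=0$ differ by at most $\gamma$. Their difference is $U_{ij}$ plus a term independent of it, so $\rho=2K/\tau$ works. This is the usual isolation argument (Beier and Vöcking, 2006).

Throughout this section we write

$$\kappa_0=\rho/\lambda,\qquad\Lambda=\log(2n|\mathcal Z|+1).$$

### 4.1 Counting Nearby Hinges

Let $N(w,\gamma)$ be the number of examples with $\gamma_i(w)\le\gamma$. For fixed $w$ its mean is at most $\rho n\gamma$. The next lemma, proved in Appendix B, gives a comparable bound for all $w$ at once. Its error term does not involve $d$, and it shrinks as $w$ approaches the empirical minimizer.

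**Lemma 4.** *Under Assumption M, with probability at least $1-1/n$, all $w\in\mathbb R^d$ and $\gamma>0$ satisfy*

$$N(w,\gamma)\le16\rho n\gamma+16\kappa_0\,j(w),\qquad j(w)=\Big\lceil\max\big\{4\Lambda,\ (4\Lambda)^{1/3}(\lambda n\|w-\hat w\|)^{2/3}\big\}\Big\rceil.$$

The exponent $2/3$ matters because it is below one. The error is then small relative to $n\|w-\hat w\|$ until the distance to $\hat w$ is of order $1/n$, up to factors of $\kappa_0$ and $\Lambda$.

### 4.2 Dimension-Free Convergence

**Theorem 5.** *Under Assumption M, the following hold with probability at least $1-1/n$, simultaneously for all runs on (8) that start at $w_0=0$.*

1. *SubBFGS reaches a gap of at most $\epsilon=C(\kappa_0\Lambda)^{C}/n^2$ within $C\kappa_0^3\log n$ iterations.*
2. *SubLBFGS reaches a gap of at most $\epsilon=(C\kappa_0)^{6m+25}\Lambda^2/n^2$ within $(C\kappa_0)^{m+3}\log n$ iterations.*

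*Until then, all iterations are well defined, with $L=129\rho$.*

**Proof.** We work on the event of Lemma 4 and verify Definition 1 with $\mu=\lambda$. Inequality (5) follows from strong convexity.

Any $g\in\partial J(w)$ equals $\lambda w$ plus an average of subgradients of the individual losses. Over a displacement $v$, each loss exceeds its linearization by at most $2\|v\|$. The excess is zero if $\gamma_i(w)>2\|v\|$. Hence

$$J(w+v)-J(w)-g^\top v\le\frac\lambda2\|v\|^2+\frac{2\|v\|}{n}N(w,2\|v\|)\le\frac{129\rho}{2}\|v\|^2+\frac{32\kappa_0\,j(w)}{n}\|v\|.$$

Given $\theta\le\frac14$, set

$$\epsilon=\frac{\Lambda^2(224\kappa_0/\theta)^6}{\lambda n^2},\qquad U=n\,r(w). \tag{9}$$

Then $U\ge\Lambda(224\kappa_0/\theta)^3\ge\Lambda$. Strong convexity gives $\lambda n\|w-\hat w\|\le\sqrt2\,U$. Therefore

$$j(w)\le5\Lambda+2\Lambda^{1/3}U^{2/3}\le7\Lambda^{1/3}U^{2/3}\le\frac{\theta U}{32\kappa_0}.$$

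This proves (4), so $J$ is nearly smooth with parameters $(\lambda,129\rho,\theta,\epsilon)$.

Subgradients at $0$ have norm at most $1$, so $\Delta(0)\le1/(2\lambda)\le n^2\epsilon$. For subBFGS, apply Theorem 3 with $T=\lceil C\kappa_0^3\log n\rceil$ and $\theta=c/(\kappa_0T)^2$. For subLBFGS, apply it with $\theta=(C\kappa_0)^{-m-3}$. Substituting these values in (9), and using $1/\lambda\le\kappa_0$ and $\log n\le\Lambda$, gives the stated gaps. ∎

For structured losses $\Lambda=O(K+\log n)$, so the bounds are polynomial in $K$ although there may be $2^K$ labels. Neither exact line search nor direction finding is required.

### 4.3 Stopping Criterion and Exact Solution

The dual of (8) is

$$D(\alpha)=\frac1n\sum_{i,z}\alpha_{iz}b_{iz}-\frac1{2\lambda}\Big\|\frac1n\sum_{i,z}\alpha_{iz}a_{iz}\Big\|^2,$$

where each $\alpha_i$ is a probability vector on $\mathcal Z$. Every $g\in\partial J(w)$ has the form $\lambda w+\frac1n\sum_{i,z}\alpha_{iz}a_{iz}$, with each $\alpha_i$ supported on the maximizing labels. Expanding the square gives the familiar identity

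$$J(w)-D(\alpha)=\|g\|^2/(2\lambda).$$

On a general nonsmooth problem this certificate can stay large arbitrarily close to the optimum. Averaging makes it useful.

**Corollary 6.** *On the event of Theorem 5, with the values of $L$ and $\epsilon$ given there:*

1. *The duality gap $\|g_t\|^2/(2\lambda)$ lies between $\Delta(w_t)$ and $(2L/\lambda)\max\{\Delta(w_t),\epsilon\}$. In particular, the test $\|g_t\|^2\le4L\epsilon$ succeeds within the stated number of iterations.*
2. *When the test succeeds, replace every loss with $\gamma_i(w_t)>2\|g_t\|/\lambda$ by its affine piece active at $w_t$. The minimizer is unchanged, and only $(\kappa_0\Lambda)^{O(1)}$ hinge losses remain (for subLBFGS, with $m$ fixed).*

**Proof.** Part 1 follows from weak duality and Lemma 9(b) in Appendix A.

For part 2, strong convexity gives $\|w_t-\hat w\|\le\|g_t\|/\lambda$. Each replaced loss therefore has the same unique maximizing label at $\hat w$ as at $w_t$. The new objective is strongly convex and agrees with $J$ near $\hat w$, so it is minimized at $\hat w$. Finally, $n\|g_t\|\le2n\sqrt{L\epsilon}=(\kappa_0\Lambda)^{O(1)}$, and Lemma 4 bounds $N(w_t,2\|g_t\|/\lambda)$. ∎

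For fixed $\kappa_0$ and $|\mathcal Z|$, the exact minimizer is thus obtained from $O(\log n)$ iterations of BFGS, followed by one problem with polylogarithmically many examples.

## 5. Exact Line Search on General Convex Losses

We now fix the dimension and drop all structural assumptions on the loss. Let

$$J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(w;\xi_i),\qquad F(w)=\mathbb E\,J(w),\qquad\lambda\ge0.$$

The $\xi_i$ are independent and identically distributed. The loss $\ell$ is convex and $1$-Lipschitz in $w$, and integrable in $\xi$.

**Assumption S.** The set $\{F\le F(w_0)\}$ is compact, and $F$ has a positive definite, Lipschitz continuous Hessian on a neighborhood of it.

This holds, for example, for the binary hinge loss with $\lambda>0$ when the features of each class have a smooth density supported in the unit ball. The assumption also allows $\lambda=0$, as in quantile regression. In this section and Appendix C, constants may depend on $d$, $\lambda$, $F$, and $w_0$, but not on $n$.

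**Theorem 7.** *Under Assumption S, for all sufficiently large $n$, the following hold with probability at least $1-1/n$.*

1. *Every run of subBFGS with exact line search reaches a gap of at most $(\log n)^3/n^2$ within*
$$2d\log_2\log_2n+O(\log\log\log n)$$
*iterations.*
2. *Every run of subBFGS, or of subLBFGS with fixed memory, reaches a gap of $O((\log n)^6/n^2)$ within $O(\log n)$ iterations.*

*Until then, all iterations are well defined.*

The proof is in Appendix C. For the binary hinge loss, the exact line search of Yu et al. costs one pass over the data and one sort. Part 1 then bounds the number of passes by $O(\log\log n)$.

This order cannot be improved, even if the loss is itself smooth. We prove the following in Appendix D.

**Proposition 8.** *Let $d\ge2$. Consider a deterministic method that selects one line per iteration, and receives the values and subdifferentials of $J$ on that entire line. There is a problem satisfying Assumption S, with constants independent of the method, on which every point of the first $t$ lines has gap at least $2^{-C2^t}$.*

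Any such method therefore needs $\log_2\log_2n-O(1)$ iterations to reach a gap of $(\log n)^3/n^2$.

## 6. Related Work

We discuss two areas: the analysis of quasi-Newton methods, and the use of randomness in the data to overcome nonsmoothness.

### 6.1 Quasi-Newton Methods

Lewis and Overton (2013) documented the success of BFGS on nonsmooth problems. Guo and Lewis (2018) proved convergence when the minimizer is the only nonsmooth point. Xie (2026) proves global convergence on norms and on sums of a smooth and a positively homogeneous function, and local convergence on polyhedral functions. He also gives the counterexample mentioned in the introduction. Asl and Overton (2021) show that scaled memoryless BFGS can fail on a simple convex function. These results concern the worst case. Ours give global rates for objectives with many hinges in general position, with high probability and down to a small gap.

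Xie et al. (2020) and Shi et al. (2022) analyze BFGS with inexact gradients. They meet the first obstacle of Section 2.2, and overcome it by changing the algorithm so that it lengthens short secants. Lemma 2 lets us show that short secants do not occur above the level $\epsilon$.

Once the secants are under control, we use the trace and determinant argument of Powell (1976), and the limited-memory estimates of Liu and Nocedal (1989). For smooth objectives and exact line search, an additive bound related to (7) follows from the DFP formula (Powell, 1971) and the equivalence theorem of Dixon (1972). We are not aware of (7) for inexact line searches. Definition 1 resembles the inexact oracles of Devolder et al. (2014). Lemma 13 below is a version, with subgradient errors, of the $d$-step quadratic convergence proved by Burmeister (1973).

### 6.2 Smoothness by Averaging

The fluctuation $\sqrt{h/n}$ is classical in the theory of sample quantiles (Kiefer, 1967), and Lemma 11 below is an estimate of that standard type. Wang et al. (2019) reach statistical accuracy for support vector machines with a few Newton-type steps on a smoothed loss. Chen et al. (2026) study subgradient methods on nonsmooth sample averages, including the fluctuations that persist in their iterates. They identify $d/n$ as the bandwidth needed for smoothing to give bounded curvature. We analyze BFGS without smoothing, and Theorem 5 does not depend on $d$.

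Shalev-Shwartz and Zhang (2013) show that dual coordinate ascent converges linearly up to an error determined by the number of examples close to a hinge at the optimum. That count is a hypothesis in their work. Lemma 4 proves such a count, and does so at all points, as our analysis of the line search requires. Its proof combines perceptron-based covering (Zhang, 2002) with the stability of regularized minimizers (Bousquet and Elisseeff, 2002). The reduction in Corollary 6 is the screening idea of Portnoy and Koenker (1997) and Ogawa et al. (2013). Proposition 8 uses a standard resisting oracle; see Arjevani et al. (2019) for a doubly logarithmic lower bound for second-order methods.

## 7. Discussion and Outlook

We have shown that unmodified sub(L)BFGS converges quickly on nonsmooth empirical risks down to a gap of about $n^{-2}$. The analysis matches several observations of Yu et al. on binary problems: the first direction tried is nearly always a descent direction, the choice of subgradients matters little, and the safeguard is never triggered.

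The level $n^{-2}$ is the limit of this mechanism. By Lemma 9(a), near smoothness forces the subgradients at $w$ to agree within $\theta r(w)$. On a hinge they differ by order $1/n$. We do not prove that subBFGS converges below this level; Corollary 6 finishes the computation by other means.

The dependence of Theorem 5 on $\kappa_0$ is polynomial, but we have not optimized it: the proof gives $\epsilon=O(\kappa_0^{55}\Lambda^{14}/n^2)$. The theorem therefore describes the rate in $n$ for fixed or slowly decreasing $\lambda$. Theorem 7 needs no regularization, but is asymptotic in $n$ for fixed $d$. A sharp bound in the regime $\lambda\approx1/n$, $d\approx n$ remains open.

## Appendix A. Convergence on Nearly Smooth Objectives

We first collect consequences of Definition 1, then analyze one iteration, and finally prove Theorem 3.

**Lemma 9.** *Let $J$ be nearly smooth, $w\in S$, $r=r(w)$, and $g,\tilde g\in\partial J(w)$. Then:*

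* *(a) $\|g-\tilde g\|\le\theta r$.*
* *(b) $\|g\|\le2\sqrt\kappa\,r$.*
* *(c) $\|g\|\ge r$ if $\Delta(w)\ge\epsilon$.*
* *(d) $\|w-\hat w\|\le2r/\mu$.*
* *(e) If $g'\in\partial J(w+s)$ and $y=g'-g$, then $\|y\|\le\sqrt{2L\,s^\top y}+\theta r$.*

**Proof.** We begin with (e). Two applications of the subgradient inequality give, for every $v$,

$$J(w+v)\ge J(w+s)+g'^\top(v-s)\ge J(w)+g'^\top v-s^\top y.$$

With (4) this yields $y^\top v-\frac L2\|v\|^2-\theta r\|v\|\le s^\top y$. Maximizing over $v$ proves (e). Part (a) is the case $s=0$.

Minimizing the right side of (4) over $v$ gives $\|g\|\le\sqrt{2L\Delta(w)}+\theta r$, which implies (b).

Inequality (5) with $v=\hat w-w$ gives $\Delta(w)\le(\|g\|+\theta r)^2/(2\mu)$. If $\Delta(w)\ge\epsilon$, then $\|g\|\ge(\sqrt2-\theta)r\ge r$, which is (c).

Finally, apply (5) at $\hat w$ with subgradient $0$, and use $r(\hat w)\le r$. For $x=\mu\|w-\hat w\|/r$ this gives $x^2/2-x/4\le1$. Hence $x\le2$, which is (d). ∎

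Write $\Delta_t=\Delta(w_t)$, $r_t=r(w_t)$, $\delta_t=-\bar g_t^\top s_t$, and $\omega=(1-c_2)/2$. Let $\varphi_t$ be the cosine of the angle between $p_t$ and $-\bar g_t$. The quantity $\bar g_t^\top B_t\bar g_t$ is at least $\|\bar g_t\|^2/\|B_t^{-1}\|$ and at least $\|B_t\bar g_t\|^2/\|B_t\|$. Therefore

$$\varphi_t\ge(\|B_t\|\,\|B_t^{-1}\|)^{-1/2}. \tag{10}$$

**Lemma 10.** *Suppose $w_t\in S$, $\Delta_t>\epsilon$, $B_t\succ0$, and $\theta\le\omega\varphi_t/4$. Then $p_t$ is a descent direction, the line search has a solution, and for every $g_{t+1}\in\partial J(w_{t+1})$,*

$$\sigma_t\ge\omega\delta_t,\qquad\delta_t\ge\tfrac\mu3\|s_t\|^2,\qquad\|y_t\|^2\le4L\sigma_t,\qquad\|s_t\|\ge\frac{\omega\varphi_tr_t}{4L}, \tag{11}$$

$$\Delta_{t+1}\le(1-c\varphi_t^2/\kappa)\,\Delta_t. \tag{12}$$

**Proof.** We omit the index $t$ where possible. Put $u=p/\|p\|$ and $q=-\bar g^\top u$. Lemma 9(c) gives $q\ge\varphi r$, so $\theta r\le\omega q/4\le q/8$. By Lemma 9(a),

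$$-q\le J'(w_t;u)\le-q+\theta r<0.$$

Thus $u$ is a descent direction. An exact step exists because $S$ is bounded. A step obeying (2) exists along any descent direction on which a convex function is bounded below (Yu et al., 2010, Appendix C). In both cases $w_{t+1}\in S$ and $r_{t+1}\le r$.

For either line search, some $g'\in\partial J(w_{t+1})$ has $g'^\top u\ge-c_2q$. Applying Lemma 9(a) at both ends of the step,

$$y^\top u\ge(-c_2q-\theta r)+(q-\theta r)\ge\omega q.$$

Since $\delta=q\|s\|$, this gives $\sigma\ge\omega\delta$. It also gives $\theta r\le\|y\|/4$, so Lemma 9(e) implies $\|y\|^2\le4L\sigma$. By Cauchy–Schwarz, $\sigma\le4L\|s\|^2$, and hence $\|s\|\ge\omega q/(4L)$.

Inequality (5) and $J(w_{t+1})\le J(w_t)$ give $\frac\mu2\|s\|^2\le\delta+\theta r\|s\|\le\frac98\delta$. This completes (11).

A step obeying (2) decreases $J$ by at least $c_1\|s\|(q-\theta r)$. By (4), an exact step decreases it by at least $(q-\theta r)^2/(2L)$. Both quantities are at least $cq^2/L\ge c\varphi^2\Delta_t/\kappa$, which proves (12). ∎

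Put $M=36L/\mu^2$. Inequalities (11) and $\sigma_t\le4L\|s_t\|^2$ imply

$$\frac{\|s_t\|^2}{\sigma_t}\le\frac3{\omega\mu},\qquad\frac{\sigma_t\|s_t\|^2}{\delta_t^2}\le M,\qquad\|V_t\|^2\le\frac{4\|s_t\|^2\|y_t\|^2}{\sigma_t^2}\le\frac{48\kappa}\omega. \tag{13}$$

We also use the standard form of (3) for $H_t=B_t^{-1}$:

$$H_{t+1}=H_t-\frac{H_ts_ts_t^\top H_t}{s_t^\top H_ts_t}+\frac{y_ty_t^\top}{\sigma_t},\qquad\det H_{t+1}=\frac{\sigma_t}{s_t^\top H_ts_t}\det H_t. \tag{14}$$

**Proof of Theorem 3.**

*Step 1: the spectrum.* Let $\beta_t=\max_{\|x\|=1}\|x\|_{B_t,\bar g_t}$. We prove by induction that

$$\|H_t\|\le4L(t+1),\qquad\|B_t\|\le\frac{144}\omega\kappa M(t+1),\qquad\beta_t^2\le e^{t/T}M(t+1). \tag{15}$$

These bounds hold for $t=0$. Assume them for some $t<T$ with $\Delta_t>\epsilon$. Since $LM=36\kappa^2$, inequality (10) gives $\varphi_t\ge c'/(\kappa^{3/2}T)$, where $c'$ depends only on $\omega$. If the constant in $\theta\le c/(\kappa T)^2$ is small enough, then Lemma 10 applies and

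$$\frac{2\theta}{\varphi_t}\sqrt{48\kappa/\omega}\le\frac1{2T}. \tag{16}$$

By (11) and (14), $\|H_{t+1}\|\le\|H_t\|+4L$. By (6) and (13),

$$\|B_{t+1}\|\le\frac{48\kappa}\omega(\beta_t^2+M). \tag{17}$$

Since $\beta_t^2+M\le e^{t/T}M(t+2)\le3M(t+2)$, the first two bounds in (15) hold at $t+1$.

For the third, write $\bar g_{t+1}=\bar g_t+y_t+e$. The error $e=(\bar g_{t+1}-g_{t+1})+(g_t-\bar g_t)$ has norm at most $2\theta r_t$ by Lemma 9(a). For a unit vector $x$, the coefficient $\alpha$ of Lemma 2 satisfies $|\alpha|\le\|s_t\|/\delta_t\le1/(\varphi_tr_t)$. From (7), (13), (16), and (17) we obtain

$$\|x-\alpha\bar g_{t+1}\|_{B_{t+1}}\le\sqrt{\beta_t^2+M}+\frac{2\theta}{\varphi_t}\|B_{t+1}\|^{1/2}\le e^{1/(2T)}\sqrt{\beta_t^2+M}.$$

This completes the induction and proves the spectral bounds of the theorem.

*Step 2: the rate.* Consider the first $t\le T$ iterations, and set

$$u_j=\frac{\|H_js_j\|^2}{s_j^\top H_js_j},\qquad q_j=\frac{s_j^\top H_js_j}{\|s_j\|^2},\qquad\text{so that}\quad\varphi_j^2=\frac{q_j}{u_j}.$$

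The matrix $H_t-I$ has rank at most $2t$ and eigenvalues above $-1$, so its trace is at least $-2t$. Taking traces in (14) gives $\sum_{j<t}u_j\le(4L+2)t\le6Lt$. Hence $\prod_{j<t}u_j\le(6L)^t$.

Next, $H_t\preceq I+\sum_{j<t}y_jy_j^\top/\sigma_j$, so the matrix determinant lemma gives $\det H_t\le(1+4L)^t\le(5L)^t$. By (13) and (14), $\det H_t\ge\prod_{j<t}\omega\mu/(3q_j)$. Combining these bounds,

$$\prod_{j<t}\varphi_j^2\ge\Big(\frac{\omega\mu}{90L^2}\Big)^t.$$

The inequality of arithmetic and geometric means gives $\sum_{j<t}\varphi_j^2\ge ct/\kappa^2$. The rate in part 1 now follows from (12).

*Step 3: limited memory.* Suppose that all previous pairs satisfy (11). The initial scaling factor then lies in $[1/(4L),\,3/(\omega\mu)]$. Applying (13) to (3) at most $m$ times gives $\|B_t\|\le(C\kappa)^{m+1}$, and (14) gives $\|H_t\|\le4L(m+1)$. Thus $\varphi_t^2\ge(C\kappa)^{-m-2}$. Lemma 10 applies to the next iteration, and part 2 follows by induction from (12). ∎

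## Appendix B. Proof of Lemma 4

Fix an integer $j\ge4\Lambda$, and put

$$\gamma=\frac j{\lambda n},\qquad k=\Big\lfloor\frac j{2\Lambda}\Big\rfloor\ge\frac j{4\Lambda}.$$

We claim that, except with probability $e^{-j/2}$,

$$N(w,\gamma)\le16\kappa_0j\quad\text{for all }w\text{ with }\|w-\hat w\|^2\le k\gamma^2. \tag{18}$$

We will use the fact that $\gamma_i$ changes by at most $2\gamma$ when all scores of example $i$ change by at most $\gamma$.

*Step 1: compress the displacement.* A *code* is a sequence of at most $k$ triples $(i,z,\pm)$. There are at most $(2n|\mathcal Z|+1)^k\le e^{j/2}$ codes. A code $\pi$ defines the vector $v_\pi=\gamma\sum_{(i,z,\pm)\in\pi}\pm a_{iz}$.

Let $v=w-\hat w$ satisfy $\|v\|^2\le k\gamma^2$, and start with $v'=0$. While some pair $(i,z)$ has $|a_{iz}^\top(v-v')|>\gamma$, add $\pm\gamma a_{iz}$ to $v'$, using the sign of that inner product. Each addition lowers $\|v-v'\|^2$ by more than $\gamma^2$, so the process stops after at most $k$ additions.

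Hence there is a code $\pi$ such that every score at $\hat w+v_\pi$ is within $\gamma$ of the corresponding score at $w$. Let $X_\pi$ be the number of indices $i$ that do not occur in $\pi$ and have $\gamma_i(\hat w+v_\pi)\le3\gamma$. Then

$$N(w,\gamma)\le k+X_\pi. \tag{19}$$

*Step 2: delete $j$ examples.* Fix a code $\pi$ and a set $\mathcal I$ of $j$ indices that do not occur in it. Let $\hat w^{\mathcal I}$ minimize (8) after the losses in $\mathcal I$ are deleted, with the factor $1/n$ unchanged. This reduced objective is $\lambda$-strongly convex and has a subgradient of norm at most $j/n$ at $\hat w$. Therefore $\|\hat w^{\mathcal I}-\hat w\|\le\gamma$.

If all $i\in\mathcal I$ are counted by $X_\pi$, then they all satisfy $\gamma_i(\hat w^{\mathcal I}+v_\pi)\le5\gamma$. The point $\hat w^{\mathcal I}+v_\pi$ depends only on examples outside $\mathcal I$. Conditioning on those examples and applying Assumption M bounds the probability of this event by $(5\rho\gamma)^j$. Summing over $\mathcal I$,

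$$\mathbb E\binom{X_\pi}j\le\binom nj(5\rho\gamma)^j\le\frac{(5\kappa_0j)^j}{j!}.$$

If $X_\pi\ge15\kappa_0j$, then $\binom{X_\pi}j\ge(14\kappa_0j)^j/j!$. Markov's inequality therefore gives

$$\Pr[X_\pi\ge15\kappa_0j]\le(5/14)^j\le e^{-j}.$$

A union bound over codes, together with (19) and $k\le j$, proves (18).

*Step 3: combine the scales.* Since $\sum_{j\ge4\Lambda}e^{-j/2}\le3e^{-2\Lambda}\le1/n$, statement (18) holds for all integers $j\ge4\Lambda$ with probability at least $1-1/n$.

Given any $w$ and $\gamma'>0$, take $j=\max\{j(w),\lceil\lambda n\gamma'\rceil\}$. Then $\gamma'\le\gamma$, and the definition of $j(w)$ gives $\|w-\hat w\|^2\le j\gamma^2/(4\Lambda)\le k\gamma^2$. Since $j\le j(w)+\lambda n\gamma'$, the lemma follows from (18). ∎

## Appendix C. Doubly Logarithmic Convergence

We show that the subgradients of $J$ are close to those of a quadratic near $\hat w$. We then show that exact line search reaches the level of this error in $d$ iterations.

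Put $\zeta=(\log n)/n$. All sublevel sets of the convex function $F$ are compact, because one of them is. We can therefore fix $b>0$ so small that $W=\{F\le F(w_0)+2b\}$ lies in the open neighborhood of Assumption S. For $g\in\partial J(w)$, write $e(w,g)=g-\nabla F(w)$.

**Lemma 11.** *With probability at least $1-1/n$, all $w,w'\in W$, $g\in\partial J(w)$, and $g'\in\partial J(w')$ satisfy*

$$\|e(w,g)\|\le C\sqrt\zeta,\qquad\|e(w',g')-e(w,g)\|\le C\big(\sqrt{\zeta\|w'-w\|}+\zeta\big). \tag{20}$$

**Proof.** The regularizer cancels in $e$. Let $R=\mathbb E\,\ell(\cdot;\xi)$, and fix a measurable selection $a(x;\xi)\in\partial\ell(x;\xi)$. For $x\in W$ its mean is a subgradient of $R$, and so equals $\nabla R(x)$.

Define the convex nonnegative function $D(v)=\ell(x+v;\xi)-\ell(x;\xi)-a(x;\xi)^\top v$. For $h>0$ let

$$Y(x,h;\xi)=\frac1h\sum_{k=1}^d\big[D(2\sqrt d\,h\,\mathbf e_k)+D(-2\sqrt d\,h\,\mathbf e_k)\big],$$

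where $\mathbf e_k$ are the coordinate vectors. The ball of radius $2h$ lies in the convex hull of these $2d$ points, so $D\le hY$ on that ball. If $\|v\|\le h$, $a'\in\partial\ell(x+v;\xi)$, and $u$ is a unit vector, then

$$h\,(a'-a(x;\xi))^\top u\le D(v+hu)-D(v)\le hY.$$

Thus $\|a'-a(x;\xi)\|\le Y$. Also $0\le Y\le8d^{3/2}$. We have $\mathbb E\,Y\le Ch$: for small $h$ because $R$ has a bounded Hessian near $W$, and otherwise because $Y$ is bounded. In particular, for $x,x'\in W$,

$$\mathbb E\|a(x';\xi)-a(x;\xi)\|^2\le2\,\mathbb E\,Y(x,\|x'-x\|;\xi)\le C\|x'-x\|.$$

Take a $(1/n)$-net of $W$ with at most $Cn^d$ points, and put $e_x=\frac1n\sum_ia(x;\xi_i)-\nabla R(x)$. Apply Bernstein's inequality coordinatewise, with a union bound over all net points $x,x'$. With probability at least $1-1/n$,

$$\|e_x\|\le C\sqrt\zeta,\qquad\|e_{x'}-e_x\|\le C\big(\sqrt{\zeta\|x'-x\|}+\zeta\big),\qquad\frac1n\sum_iY(x,1/n;\xi_i)\le C\zeta.$$

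If $w\in W$ lies within $1/n$ of a net point $x$, the last bound and the Lipschitz continuity of $\nabla R$ give $\|e(w,g)-e_x\|\le C\zeta$ for all $g\in\partial J(w)$. The triangle inequality gives (20). ∎

From now on we work on this event and take $n$ large.

**Lemma 12.** *$J$ has a minimizer $\hat w$, and $\Delta(w_0)\le C$. There are $\mu,L,C'$ independent of $n$ such that $J$ is nearly smooth with parameters $(\mu,L,\theta,\epsilon)$ whenever $\theta\sqrt{\mu\epsilon}\ge C'\zeta$. In that case, with $A=\nabla^2F(\hat w)$,*

$$\|g-A(w-\hat w)\|\le C\big(r(w)^2+\sqrt{\zeta\,r(w)}\big)\quad\text{for all }w\in S,\ g\in\partial J(w). \tag{21}$$

**Proof.** Integrating the first bound of (20) along segments shows that $J-F$ varies by at most $C\sqrt\zeta$ on $W$. Hence $J>J(w_0)$ wherever $F=F(w_0)+b$. By convexity, $S\subset\{F<F(w_0)+b\}$. So $S$ is compact, $\hat w$ exists, and $\Delta(w_0)\le C$. Moreover, the distance from $S$ to the complement of $W$ is at least a constant $h_0>0$.

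Choose $\mu\le1$ with $\nabla^2F\succeq2\mu I$ on $W$. Let $w\in S$ and $w+v\in W$. Integrating the second bound of (20) shows that $J(w+v)-J(w)-g^\top v$ differs from $F(w+v)-F(w)-\nabla F(w)^\top v$ by at most

$$C\big(\sqrt{\zeta\|v\|}+\zeta\big)\|v\|\le\tfrac\mu2\|v\|^2+C'\zeta\|v\|.$$

Since $C'\zeta\le\theta r(w)$, this gives (5), and it gives (4) for a suitable $L$.

If $w+v\notin W$, then $\|v\|\ge h_0$, and $J(w+v)-J(w)-g^\top v\le\frac\lambda2\|v\|^2+2\|v\|$. So (4) holds in this case too, after enlarging $L$.

Finally, apply (20) at $w$ and $\hat w$, with subgradient $0$ at $\hat w$. The Lipschitz continuity of $\nabla^2F$ gives

$$\|g-A(w-\hat w)\|\le C\big(\|w-\hat w\|^2+\sqrt{\zeta\|w-\hat w\|}+\zeta\big).$$

Lemma 9(d) and $\zeta\le Cr(w)$ now yield (21). ∎

**Lemma 13.** *In the setting of Lemma 12, let $T\ge2$ and $\theta\le c/(\kappa T)^2$ as in Theorem 3. Consider a run of subBFGS with exact line search, and suppose that $t+d\le T$ and $\Delta_{t+d}>\epsilon$. Then*

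$$r_{t+d}\le T^C\max\{r_t^2,\sqrt{\zeta r_t}\}.$$

**Proof.** Let $E=\max\{r_t^2,\sqrt{\zeta r_t}\}$, and renumber the iterations so that $t=0$. Change variables to $x=A^{1/2}(w-\hat w)$. Subgradients become $A^{-1/2}g$, and the matrices become $A^{1/2}B_kA^{1/2}$. Formulas (1) and (3) keep their form, and norms change by bounded factors.

In this proof, $X\lesssim Y$ and $X=\mathcal O(Y)$ both mean $\|X\|\le T^CY$. The exponent may grow at each of the $d$ induction steps below. The sequence $r_k$ is nonincreasing, and Theorem 3, Lemma 9, (11), and (21) give

$$\|B_k\|,\ \|B_k^{-1}\|\lesssim1,\qquad\|x_k\|,\ \|\bar g_k\|\lesssim r_k\lesssim\|\bar g_k\|\qquad(k\le d),$$

$$r_k\lesssim\|s_k\|,\qquad\|s_k\|^2\lesssim\sigma_k\qquad(k<d).$$

In addition, every subgradient at $x_k$ equals $x_k+\mathcal O(E)$.

Put $u_k=s_k/\|s_k\|$, $P_k=I-u_ku_k^\top$, and $G_k=B_k-I$. Since the line search is exact, some subgradient at $x_{k+1}$ is orthogonal to $u_k$. Hence $u_k^\top x_{k+1}=\mathcal O(E)$.

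Also $y_k=s_k+\mathcal O(E)$. It follows that $V_k=P_k+\mathcal O(E/r_k)$ and $s_ks_k^\top/\sigma_k=u_ku_k^\top+\mathcal O(E/r_k)$. Since $\|V_k\|\lesssim1$, we obtain

$$x_{k+1}=P_kx_k+\mathcal O(E),\qquad G_{k+1}=P_kG_kP_k+\mathcal O(E/r_k). \tag{22}$$

We now construct orthogonal projectors $\Pi_k$ of rank $k$, starting with $\Pi_0=0$, such that

$$\Pi_kx_k=\mathcal O(E),\qquad\Pi_kG_k=\mathcal O(E/r_k). \tag{23}$$

Suppose that (23) holds for some $k<d$. Then

$$\Pi_kp_k=-\Pi_k\bar g_k-\Pi_kG_k\bar g_k=\mathcal O(E).$$

Since $r_k\lesssim\|p_k\|$, it follows that $\Pi_ku_k=\mathcal O(E/r_k)$. If $\|\Pi_ku_k\|>\frac12$, then $r_d\le r_k\lesssim E$, and the lemma is proved.

Otherwise let $u$ be the normalization of $(I-\Pi_k)u_k$. Then $u-u_k=\mathcal O(E/r_k)$, so (22) remains valid with $P=I-uu^\top$ in place of $P_k$. Set $\Pi_{k+1}=\Pi_k+uu^\top$. We have $\Pi_{k+1}P=\Pi_k$ and $r_{k+1}\le r_k$, so (22) gives (23) at $k+1$.

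If the construction reaches $k=d$, then $\Pi_d=I$ and $x_d=\mathcal O(E)$. Therefore $r_d\lesssim\|\bar g_d\|\lesssim E$. ∎

**Proof of Theorem 7.** For part 1, set

$$\epsilon=\frac{(\log n)^3}{n^2},\qquad k_n=\lceil\log_2\log_2n\rceil,\qquad T=3dk_n.$$

Lemma 12 applies with $\theta=O((\log n)^{-1/2})$. This is at most $c/(\kappa T)^2$ for large $n$, so Theorem 3 and Lemma 13 apply.

Let $Q=T^C$ be the factor in Lemma 13, and put $z_t=Qr_t$ and $\nu=Q^3\zeta$. For large $n$ we have $1/n\le\nu<1$. As long as the gap exceeds $\epsilon$,

$$z_{t+d}\le\max\{z_t^2,\sqrt{\nu z_t}\}.$$

The sequence $z_t$ is nonincreasing, and we follow it through three phases.

1. By the linear rate of Theorem 3, $z_t\le\frac12$ after $t_0=O(\log Q)=O(\log\log\log n)$ iterations.
2. While $z_t>\nu^{1/3}$, every $d$ iterations replace $z_t$ by at most $z_t^2$. Since $2^{-2^{k_n}}\le1/n$, we have $z_t\le\nu^{1/3}$ after at most $dk_n$ further iterations.
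3. From then on, every $d$ iterations replace $z_t/\nu$ by at most its square root. This ratio starts below $n$, so it is at most $2$ after $dk_n$ further iterations.

For large $n$, the total $t_0+2dk_n$ is at most $T$. If the gap still exceeded $\epsilon$ at that time, we would have

$$\sqrt{\mu\epsilon}\le r_t\le2Q^2\zeta=(\log\log n)^{O(1)}\,\frac{\log n}n.$$

This is false for large $n$, which proves part 1.

For part 2, take $T=\lceil C\log n\rceil$, $\theta=c/(\kappa T)^2$, and $\epsilon=(C'\zeta/\theta)^2/\mu=O((\log n)^6/n^2)$. For large $n$ this $\theta$ meets the conditions of both parts of Theorem 3. The claim follows from that theorem and Lemma 12. ∎

## Appendix D. Proof of Proposition 8

We construct a deterministic loss with $\lambda=0$, so that $J=F$. Let $f_0$ be smooth, convex, $\frac12$-Lipschitz, and equal to $\|w\|^2/16$ for $\|w\|\le2$. Let $w_0$ be a unit vector. Fix a smooth function $\chi$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$, and a small constant $b\in(0,\frac12]$.

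We maintain a function $f_k$ that equals $\|w-x_k\|^2/16$ plus a constant on the ball of radius $R_k$ about $x_k$. Initially $x_0=0$ and $R_0=\frac12$.

When the method selects its next line, choose a unit vector $u_k$ orthogonal to that line. Choose its sign so that $x_{k+1}=x_k+bR_k^2u_k$ has distance at least $bR_k^2$ from the line. Set

$$f_{k+1}=f_k+\psi_k,\qquad\psi_k(w)=-\frac b8R_k^2\,u_k^\top(w-x_k)\,\chi\Big(\frac{w-x_k}{R_k}\Big),\qquad R_{k+1}=\frac b2R_k^2,$$

and answer the query using $f_{k+1}$.

On the ball of radius $R_k/2$ about $x_k$, the function $f_{k+1}$ equals $\|w-x_{k+1}\|^2/16$ plus a constant. The ball of radius $R_{k+1}$ about $x_{k+1}$ lies in the interior of that ball, and has distance at least $R_{k+1}$ from the queried line. Later modifications therefore do not change any earlier answer.

We have $\|\nabla\psi_k\|\le CbR_k^2$, $\|\nabla^2\psi_k\|\le CbR_k$, and $\|\nabla^3\psi_k\|\le Cb$. The second and third derivatives are supported in the disjoint annuli $R_k/2\le\|w-x_k\|\le R_k$. For small $b$, the limit $F=\lim_kf_k$ is thus convex and $1$-Lipschitz. On $\|w\|\le2$ its Hessian is $Cb$-Lipschitz and at least $I/16$. The set $\{F\le F(w_0)\}$ is the unit ball, so Assumption S holds.

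The minimizer of $F$ is $\lim_kx_k$, and it lies in all the balls constructed above. Each of the first $t$ lines therefore has distance at least $R_t$ from it. By strong convexity near the minimizer, every point on these lines has gap at least $R_t^2/32$. The recursion $R_{k+1}=bR_k^2/2$ gives $R_t^2/32\ge2^{-C2^t}$. ∎
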